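# A Short Proof of the O(n²m) Bound for Distance-Directed Maximum Flow Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin and Ahuja (1987) gave two augmenting path algorithms, guided by distance labels, that find a maximum flow in O(n²m) time in a network with n nodes, m arcs and no parallel arcs. We give a shorter proof of this theorem. The label of a node and the position of its current arc are treated as a single ordered pair. One inequality shows that the algorithms are correct and that the pairs never decrease, so that they change at most nm times. Only O(n) work is done per change. The proof uses no phases, no lemma on repeated saturations of an arc, and no separate amortization of arc scans or retreats. The same inequality shows that, when ties are broken by a common arc order, the algorithms use the same paths as those of Edmonds–Karp and Dinic. We also recover the O(nm log U) bound of the scaling versions for integer capacities at most U.

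## 1. Introduction

Ford and Fulkerson (1956) solved the maximum flow problem by repeated augmentation along paths. Edmonds and Karp (1972) showed that O(nm) augmentations suffice if the paths are shortest, and Dinic (1970) obtained an O(n²m) algorithm using layered networks. Goldberg and Tarjan (1988) replaced layered networks by distance labels in a preflow algorithm. Orlin and Ahuja (1987) brought these labels to the augmenting path method. Their main result, Theorems 1–3 of their paper, is that two such algorithms, DD1 and DD2, compute a maximum flow in O(n²m) time. We reprove this result for the same algorithms and data structures.

The standard proof, as in Ahuja, Magnanti and Orlin (1993, Section 7.4), has four parts.

1. The labels remain valid and never decrease.
2. An arc passed over by the current-arc pointer stays inadmissible until its tail is relabeled. (The 1987 paper uses this fact without proof.)
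3. Between two saturations of an arc, flow must cross it backwards, so the labels of its ends grow by at least two. This bounds the number of augmentations.
4. The costs of arc scans, relabels, retreats and advances are totaled by separate charging arguments.

The alternative proof through layered networks, as in Tarjan (1983), shows that the source–sink distance grows in each phase and then amortizes the search within a phase.

Our proof replaces the first two parts by one inequality and does without the last two. The inequality shows that a scan of an arc list is a Bellman–Ford update of the pair (label, current arc). The running time then follows from one observation: *the current arcs determine the augmenting path, and a path cannot be used twice in a row.* Some pair must therefore increase between any two augmentations, and the pairs have room for only nm increases.

Several ingredients are borrowed. Valid labels and current arcs come from Goldberg and Tarjan (1988). Validity and the current-arc property appear together as invariants in Goldberg et al. (2011), and our inequality is their conjunction. Sweeping an arc list once per distance value goes back at least to Even and Shiloach (1981). The closest precedent for our count is Dinic's analysis of a single phase, in which each augmentation is paid for by a discarded arc. Likewise, Bernstein et al. (2024, Section 2.1) allow one push per arc and level in their account of unit capacity networks. Our contribution is to use the pair as the only measure of progress for the whole computation. We know of no earlier proof arranged in this way.

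Section 2 fixes notation. Section 3 proves the one lemma and the theorem for DD1, and Section 4 treats DD2. This completes the main result. Sections 5 and 6 derive the equivalence and scaling results of Orlin and Ahuja. We do not treat their applications to unit capacity and parametric problems.

## 2. Notation

Let G = (N, A) be a directed network with n nodes, m ≥ 1 arcs, source s, sink t and finite capacities $u_{ij}\ge 0$. As usual, there are no loops or parallel arcs, and the reverse of each arc is present, possibly with capacity zero. Capacities need not be integers until Section 6, and arithmetic operations take unit time. The arcs leaving i form a list A(i) in a fixed order, and o(i, j) is the position of (i, j) in that list. Note that |A(i)| < n.

Given a flow x of value v, put $r_{ij}=u_{ij}-x_{ij}+x_{ji}$, and call (i, j) **residual** if $r_{ij}>0$. An **augmenting path** is a path of residual arcs from s to t. To augment along it, subtract its least residual capacity from $r_{ij}$ and add the same amount to $r_{ji}$, for each of its arcs (i, j). This **saturates** at least one arc of the path, and the only arcs that can become residual are reverses of its arcs.

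If S contains s but not t, write u(S) and r(S) for the sums of u and r over the arcs leaving S. Flow conservation gives r(S) = u(S) − v. The maximum flow value v\* is thus at most u(S), and

$$v^*-v\le r(S).\tag{1}$$

Taking S to be the set of nodes reachable from s by residual arcs, we see that a flow with no augmenting path is maximum.

Each node i has a **label** d(i) ∈ {0, 1, …, ∞}, with d(t) = 0. It also has a pointer c(i) into A(i), which marks its **current arc**. A residual arc (i, j) is **admissible** if d(i) = d(j) + 1 < ∞. For the analysis, define

$$\operatorname{key}(i)=\big(d(i),\,c(i)\big),\qquad \operatorname{rank}(i,j)=\big(d(j)+1,\;o(i,j)\big).$$

Pairs are compared lexicographically. All pairs with first entry ∞ count as one largest value ∞, which is also the minimum of the empty set.

## 3. The Algorithm with Approximate Labels

Both algorithms begin with the zero flow and with c(i) = 1 for all i. They set d(i) to the distance from i to t in the residual network, found by breadth first search. After that they change keys only through the following operation, which is applied to nodes i ≠ t with d(i) < n.

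**scan(i).** While the current arc of i is inadmissible, move c(i) forward. If the list runs out, **relabel** i: set d(i) to the minimum of d(j) + 1 over the residual arcs (i, j) and, if this is finite, point c(i) at the first admissible arc.

A scan that changes key(i) is called a **raise**. If the current arc is admissible, the scan does nothing and takes O(1) time. Otherwise it is a raise, since it ends with an admissible current arc or an infinite label, and it takes O(n) time.

The algorithm DD1 keeps a path P from s, initially without arcs. While d(s) < n, it scans the last node i of P and takes one of two steps.

**retreat.** If i was relabeled, drop the last arc of P, if there is one.

**advance.** Otherwise append the current arc of i to P. If P now ends at t, augment along P and reset P to the single node s.

The analysis rests on the inequality

$$\operatorname{key}(i)\le\operatorname{rank}(i,j)\quad\text{for every residual arc }(i,j).\tag{2}$$

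It holds initially, because distances satisfy d(i) ≤ d(j) + 1 and all pointers equal 1.

**Lemma 1.** *Suppose that (2) holds. Then scan(i) sets key(i) to the least rank of a residual arc leaving i, and relabels i only if d(i) strictly increases. Both scans and augmentations along admissible arcs preserve (2).*

**Proof.** By (2), the rank of a residual arc leaving i has first entry at least d(i). The arcs attaining d(i) are the admissible ones, and by (2) none of them precedes the current arc. So if an admissible arc exists, the scan stops at the first one, which has the least rank. If none exists, the relabel selects the least rank by definition, and its first entry exceeds d(i).

It follows that (2) holds for the arcs leaving i after the scan, and that key(i) has not decreased. No other key changes and no rank decreases, so (2) holds everywhere.

An augmentation changes no key or rank. An arc (j, i) that it makes residual is the reverse of an admissible arc, so d(j) < d(i), and therefore key(j) < rank(j, i). ❑

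Two facts follow for any run made up of these operations.

**(a)** *There are at most nm raises.* Each raise at i strictly increases key(i), starting from one of the n|A(i)| values with d(i) < n.

**(b)** *If d(s) ≥ n, the flow is maximum.* By (2), labels fall by at most one along a residual arc. An augmenting path would thus have at least d(s) ≥ n arcs, which is impossible.

**Theorem 1.** *DD1 finds a maximum flow in O(n²m) time.*

**Proof.** After each step, P consists of admissible current arcs. Indeed, only the key of its last node can change, the arc entering that node is dropped if the label changes, and P is reset when the flow changes. Labels therefore decrease along P from d(s) < n. So P has fewer than n arcs, and Lemma 1 applies.

Call a raise or an augmentation an *event*. Two consecutive events cannot both be augmentations: the second would follow the same current arcs from s as the first, and one of those arcs is now saturated. By (a), there are at most 2nm + 1 events.

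An event, with any accompanying retreat, takes O(n) time. Until the next event, the algorithm only advances, fewer than n times, at O(1) cost each. It therefore stops within O(n²m) time, and by (b) the flow is then maximum. ❑

## 4. The Algorithm with Exact Labels

The algorithm DD2 keeps a set T of tree arcs, initially a breadth first search tree directed toward t. It also keeps a set B ⊆ T of arcs awaiting replacement, initially empty. While d(s) < n, it takes one of two steps.

**augment.** If B is empty, augment along the path from s to t in T, and put the saturated arcs in B.

**update-tree.** Otherwise remove an arc (i, j) from both B and T, and scan i. If now d(i) < n, put the current arc of i in T. If i was relabeled, put all arcs of T that enter i in B.

The 1987 description does not say what becomes of the tree arcs entering a node whose new label is n or more. We put them in B, as after any other relabel.

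**Theorem 2.** *DD2 finds a maximum flow in O(n²m) time. Whenever B is empty, all labels below n are exact distances to t.*

**Proof.** The steps maintain, together with (2), the following property: T has one arc leaving each node i ≠ t with d(i) < n and no other arcs, and B is the set of inadmissible arcs of T. Indeed, an augmentation spoils just the tree arcs that it saturates. A scan of i supplies an admissible arc for i if its label stays below n. A relabel of i strictly increases d(i), so by (2) it leaves all arcs entering i inadmissible, and it affects no other tree arc.

Hence, when B is empty, T leads from each node i with d(i) < n to t along d(i) admissible arcs. By (2), no residual path is shorter. This proves exactness and shows that the augment step is well defined.

Once i has been scanned, its tree arc is its current arc, and i is scanned again only when that arc is inadmissible. So every scan of i after the first is a raise, and by (a) there are at most nm + n scans. Each augmentation is followed by a scan, and each step takes O(n) time. The total is O(n²m), and (b) gives correctness. ❑

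## 5. Relation to the Algorithms of Edmonds–Karp and Dinic

Following Orlin and Ahuja, order the residual paths from s first by length and then lexicographically by the positions of their arcs. We take the Edmonds–Karp algorithm to use breadth first search from s, and Dinic's algorithm to use depth first search in each layered network.

**Theorem 3.** *Suppose that all four algorithms read each list A(i) in the same order, and that the initial tree of DD2 consists of the first admissible arc at each node. Then each algorithm always uses the least augmenting path. In particular, all four perform the same sequence of augmentations.*

**Proof.** In DD1, the augmenting path P consists of d(s) admissible current arcs. By (2), any other augmenting path Q has at least d(s) arcs, and if it has exactly d(s), they are all admissible. In that case, let (i, j) be the arc on which Q first departs from P. Then (2) gives c(i) ≤ o(i, j), so P precedes Q.

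In DD2, start each pointer at the node's tree arc. Then (2) still holds, and by Lemma 1 every scan has the same outcome as before. Tree arcs are now always current arcs, so the same argument applies.

For the Edmonds–Karp algorithm, note that every prefix of a least path is a least path to its own end. Suppose that the nodes at distance k from s are reached by their least paths and are queued in the order of those paths. A node at distance k + 1 is reached from the earliest of them that has a residual arc to it, and hence by its least path. These new nodes are queued by parent and then by arc position, which is again the order of their least paths. Induction on k gives the claim.

In a phase of Dinic's algorithm, augmentations create only arcs that go back one layer. So until the phase ends, the shortest augmenting paths are exactly the s–t paths of unsaturated arcs in the layered network. The search discards only arcs that lie on no such path, and it always follows the first arc not yet discarded. The path it finds is therefore the least. ❑

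## 6. Scaling Versions

Now let the capacities be integers at most U, where U ≥ 2. The scaling method, which Orlin and Ahuja adapted from Gabow (1985), has one phase for each $\Delta=2^{\lfloor\log_2U\rfloor},\dots,2,1$. A phase runs DD1 or DD2 from the present flow, with labels, pointers and tree initialized afresh. Within the phase, "residual" means $r_{ij}\ge\Delta$ and "saturated" means no longer residual.

An augmentation still saturates an arc of its path and creates only reverse arcs. The arguments of Sections 3 and 4 therefore apply, and each phase ends with no augmenting path of capacity at least Δ. The sharper time bound below needs the customary amortized count, for which we claim no novelty.

**Theorem 4.** *For integer capacities at most U, the scaling versions of DD1 and DD2 find a maximum flow in O(nm log U) time.*

**Proof.** Residual capacities stay integral, so the phase with Δ = 1 ends with a maximum flow. It remains to show that each phase takes O(nm) time.

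At the start of a phase there is a set S, containing s but not t, whose outgoing arcs all have $r_{ij}<2\Delta$. For the first phase take S = {s}. For a later phase take the nodes reachable from s by arcs with $r_{ij}\ge2\Delta$. By (1), v\* − v < 2mΔ. The phase thus has at most 2m augmentations, which cost O(nm) in all.

While d(i) keeps one value, c(i) only moves forward. These moves and the relabel that ends them cost O(|A(i)|). This includes finding the tree arcs that enter i in DD2, since their reverses lie in A(i). Summing over nodes and label values gives O(nm).

What remains is O(1) time per scan. DD2 makes at most nm + n scans. In DD1, each scan either relabels a node or appends an arc to P, and each appended arc is later dropped after a relabel or used in an augmentation. There are at most nm relabels by (a), so there are O(nm) scans. ❑

## 7. Summary and Conclusions

The O(n²m) theorem comes down to three facts. A scan replaces a key by the least outgoing rank, which is never smaller. The keys can increase at most nm times. The algorithms do O(n) work per increase, because a saturated path cannot be used again without moving a pointer.

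The simplification costs only a constant factor. For DD1 we bound the number of augmentations by nm + 1, whereas Orlin and Ahuja state nm/2.
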